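# Overfitting Under Every Fixed Order or Prior: Exponential Worst-Case Lower Bounds for CEGIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counterexample-guided inductive synthesis (CEGIS), a learner overfits when its candidate agrees with the examples but violates the specification. Padhi, Millstein, Nori and Sharma reduced overfitting in practice by changing the order in which expressions are enumerated and by running several grammars in parallel. We ask whether any order or prior can remove it.

The answer is no, already for a single linear inequality. We consider learners that see the specification only through counterexamples. They either propose the first consistent expression of a fixed list or sample a consistent expression from a fixed prior. The grammar, list and prior are arbitrary. For almost every majority of $s\le n^{1/6}$ literals on $n$ Boolean inputs, an adversarial verifier forces such a learner through $n^{\Omega(s)}$ rounds with high probability. Up to the constant in the exponent, this is the cost of trying every target in turn, whereas $O(s\log n)$ rounds suffice for an unrestricted learner. A larger $s$ gives $2^{\Omega((n/\log n)^{1/5})}$ rounds. We extend the bound to independent parallel learners and to learners that revise their order a limited number of times. We also determine which finite sets of Boolean components admit an enumeration order with polynomially many rounds.

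## 1 Introduction

A problem in syntax-guided synthesis (SyGuS) [2] consists of a specification and a grammar of permitted expressions. Many solvers use CEGIS [26]: a learner proposes an expression consistent with the examples collected so far, and a verification oracle accepts it or supplies another example. The learner must choose among many consistent expressions, and it often does so by a preference fixed in advance. It may prefer small expressions [1], expressions that a trained model finds likely [16], or expressions from a simple subgrammar [22]. We call such a preference a *fixed bias*.

**Overfitting.** Padhi et al. [22] observed that richer grammars can make solvers spend more rounds on spurious candidates. They proved no-free-lunch theorems for CEGIS and proposed two remedies. *Hybrid enumeration* merges several grammars into one carefully chosen order, and PLearn runs one learner per grammar in parallel. Both work well on their benchmarks.

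Their theorems count traces and apply to every learner. For a grammar with $N$ functions, they therefore give a lower bound of at most about $\log_2 N$ examples. A poor enumeration order can need about $N$. This leaves the main question about the remedies open. Is the exponential gap caused by poor orders, or does every order suffer from it?

**No Free Lunch.** We show that every order suffers from it. Our targets are the inequalities
$$\pm x_{i_1}\pm x_{i_2}\pm\dots\pm x_{i_s}>0,\qquad x\in\{-1,1\}^n .$$
There are at most $(2n)^s$ of them. For $s\le n^{1/6}$, every fixed bias needs $n^{\Omega(s)}$ rounds on almost all of them, against a suitable oracle. The designer may use any grammar and may tailor the bias to these targets. The bound also holds for sampling from a prior, with an oracle that knows the prior but not the learner's coins. Each counterexample is an $n$-bit input with its label.

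**Scope.** The bounds concern adversarial oracles. They are asymptotic, and the constants are large. As in [22], the learner has access to the specification only through the oracle. Learners that assemble candidates from the examples, for instance by decision-tree induction, need not have a fixed bias.

**Contributions.**

- (§2) We give examples showing why a lower bound must handle all orders and all grammars at once.
- (§3) We prove a no-free-lunch theorem for fixed biases. For majorities of $s\le n^{1/6}$ literals it is tight up to the constant in the exponent.
- (§4) We derive limits on parallel runs and on reordering, and a dichotomy for Boolean component-based grammars.

## 2 Motivation

### 2.1 Order Sensitivity of Enumeration

Three folklore examples show how much a good bias can achieve.

*Conjunctions.* List the conjunctions of $n$ variables by increasing size, and let the target contain all the variables. The oracle can refute each candidate by setting exactly its variables to true, which costs $2^n-1$ counterexamples. With the reverse order, every target needs at most $n$.

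*Thresholds.* List the predicates $x\ge c$, for $0<c<2^b$, by increasing $c$. The oracle can force a visit to each one. Now list them by decreasing number of trailing binary zeros of $c$. The consistent constants form an interval, and an interval has a unique element with the most trailing zeros. So $b$ rounds suffice.

*Equalities.* For any list of the predicates $x=c$, the oracle can eliminate one candidate at a time. If we enlarge the grammar and put `false` first, one counterexample reveals the target.

In each case an exponential cost disappears under a better bias, and in the last case the cure is a larger grammar. A lower bound for one order or one grammar therefore says little about enumeration as a method.

### 2.2 A Single Inequality

Let $Q=\{-1,1\}^n$. A *literal* is one of the $2n$ conditions $x_i=1$ or $x_i=-1$. A *word* is a finite sequence of literals, with repetitions allowed. Let $d(w,x)$ be the number of positions of $w$ whose literal $x$ violates. For a word $v$ of length $s$, define
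$$\mathrm{Maj}_v(x)=1\iff d(v,x)<s/2 .$$
This is the inequality of §1. It has size $O(s)$ in the Octagons grammar of [22], which provides addition, subtraction and comparison.

These targets are easy to identify. The halving learner [7, 17] proposes the pointwise majority vote of all targets consistent with the examples. Each counterexample eliminates at least half of them, so $s\log_2(2n)$ counterexamples suffice. One might hope to add all these votes to the grammar and then order or weight them so as to imitate halving. The next section shows that this cannot be done.

## 3 Fixed-Bias Overfitting in Theory

### 3.1 Preliminaries

We use the CEGIS model of [22], with specifications $f(x)=g(x)$ for a *target* $g:Q\to\{0,1\}$. A *grammar* is any finite or countable set of expressions denoting functions $Q\to\{0,1\}$.

**Definition 1 (Oracle).** An oracle for $g$ maps each expression $e$ that does not compute $g$ to an example $\langle x,g(x)\rangle$ with $e(x)\ne g(x)$.

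**Definition 2 (Fixed-Bias Learner).** An *enumerative learner* has a fixed list of expressions. In each round it proposes the first one consistent with all examples received. A *sampling learner* has a fixed probability distribution on expressions, called its prior. In each round it proposes a fresh draw from the prior conditioned on consistency. Either learner fails if it has no candidate. A *fixed-bias learner* is a learner of either kind.

**Definition 3 (Hard Target).** For an integer $q\ge2$, a target is *$q$-hard* for a learner if, under some oracle, the probability that one of the first $q$ candidates is correct is at most $1/q$.

For an enumerative learner this means that the first $q$ candidates are all wrong. Our lower bounds also apply to larger input domains such as $\mathbb Z^n$. The oracle simply answers inside $Q$ until a candidate is correct on all of $Q$.

### 3.2 Hardness and No Free Lunch

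The following is our main result. The proofs for this subsection are in §A.1.

**Theorem 1 (No Free Lunch for Fixed Biases).** *There is an absolute constant $C$ with the following property. Let $s\ge1$, $D\ge2$, $n$ and $q$ be integers with*
$$n\ge C\,s^5D^{11}\ln(2n)\qquad\text{and}\qquad 2\le q\le \tfrac12D^{s/6}.$$
*For every fixed-bias learner over any grammar, there are oracles $\mathcal O_v$ for the targets $\mathrm{Maj}_v$, $|v|=s$, such that*
$$\Pr[\text{one of the first $q$ candidates computes }\mathrm{Maj}_v]\le q^{-2}.$$
*The probability is over a uniform word $v$ and the learner's coins. In particular, $\mathrm{Maj}_v$ is $q$-hard for all but a $1/q$ fraction of the words $v$.*

**Theorem 2 (Rates).** *For all sufficiently large $n$ and every fixed-bias learner:*

1. *If $1\le s\le n^{1/6}$, then $\mathrm{Maj}_v$ is $\lceil n^{s/500}\rceil$-hard for all but an $n^{-s/500}$ fraction of the words of length $s$.*
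2. *For some $s=\Theta((n/\log n)^{1/5})$ and $q=2^{\Theta(s)}$, the target $\mathrm{Maj}_v$ is $q$-hard for all but a $1/q$ fraction of the words of length $s$.*

Any list of the targets themselves succeeds within $(2n)^s$ rounds. So for $s\le n^{1/6}$, the best fixed bias takes $n^{\Theta(s)}$ rounds in the worst case.

Learnability in [22] asks only for success under *some* oracle. No bound like ours can hold for that notion. Every class of $N$ Boolean functions has an order in which $\log_2N$ well-chosen examples separate each function from its predecessors [12].

### 3.3 Overfitting

We now describe the structure that forces a learner to overfit repeatedly. Let $\pi$ be a prior on functions $Q\to\{0,1\}$. A function $h$ *fits* a set $S\subseteq Q$ if $h(x)=1$ and $h(-x)=0$ for all $x\in S$. Write
$$Z(S)=\pi\{h: h\text{ fits }S\},\qquad \mathrm{Ball}(w,r)=\{x\in Q:d(w,x)<r\}.$$

**Definition 4 (Trap).** A *trap of length $m$* is a sequence $S_1\subseteq\dots\subseteq S_m\subseteq Q$ such that
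$$Z(S_j)\le m^{-3}\,Z(\{x_1,\dots,x_{j-1}\})$$
for every $j\le m$ and all $x_1\in S_1,\dots,x_{j-1}\in S_{j-1}$. A set *contains* the trap if it includes $S_m$.

If the oracle takes its $i$th example from $S_i$, then almost all of the posterior in round $j$ fails somewhere on $S_j$. The oracle can therefore continue. Every prior with full support has long traps in almost every small ball.

**Theorem 3 (Traps Are Unavoidable).** *Let $k,K,n$ be integers with $k\ge7$, $140k\le K\le2^k$ and $kn\ge24K^6\ln(2n)$. Suppose $\pi$ gives positive mass to every function $Q\to\{0,1\}$. Then there is a length $t\in[K^4,2K^4]$ such that, for all but an $e^{-2K}$ fraction of the words $w$ of length $t$, the set $\mathrm{Ball}(w,70kt/K)$ contains a trap of length $2^k$.*

The proof, in §A.2, is a doubling argument. Fix a mass threshold, and follow the largest ball around $w$ that this much mass fits while random literals are appended to $w$. Near the boundary of the ball lies a thin shell. Little mass fits the whole shell, but much more fits the part that agrees well with the next block of literals. The shell is thus a new instance of the same problem.

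Two thresholds give two disjoint shells, and the chains of sets found inside them can be concatenated. Each doubling costs only $O(1/K)$ in relative radius, so we can afford $2k$ of them.

## 4 Limits of Mitigating Overfitting

The proofs for this section are in §A.3.

### 4.1 Parallel SyGuS on Multiple Grammars

PLearn [22] runs separate instances of a solver and stops when one of them succeeds. A single hard target per learner would not limit such a portfolio. Theorem 1 does limit it, because almost all targets are hard.

**Theorem 4 (Portfolios).** *Let $n,s,q$ be as in Theorem 1. Consider $P$ fixed-bias learners, each with its own grammar, examples and oracle. For all but a $P/q$ fraction of the words $v$ of length $s$, there are oracles for $\mathrm{Maj}_v$ under which, with probability at least $1-P/q$, none of the learners succeeds within $q$ rounds.*

For large $n$ and $s\le n^{1/6}$, even $n^{s/1000}$ such threads need $n^{\Omega(s)}$ rounds on almost all targets.

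### 4.2 Hybrid Enumeration and Reordering

Hybrid enumeration [22, Algorithm 2] produces a list determined by a chain of subgrammars and an ordering of grammar–size pairs. With fixed tie-breaking, a learner that filters this list by the examples is enumerative. Theorem 1 applies to every choice of chain and ordering.

Other solvers revise their preferences during the search [6]. A *learner with $r$ revisions* works in at most $r+1$ phases. At the start of each phase it chooses a new list or prior, and during the phase it behaves as in Definition 2. Its choices, including when to end a phase, are arbitrary functions of the past candidates and examples.

**Theorem 5 (Limited Revision).** *Let $n,s,q$ be as in Theorem 1. For every learner with $r$ revisions on the domain $\{0,\dots,r\}\times Q$, there are a target $g(c,x)=\mathrm{Maj}_{v_c}(x)$, with $|v_0|=\dots=|v_r|=s$, and a history-dependent oracle under which the learner succeeds within $q$ rounds with probability at most $(r+1)/q^2$.*

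Halving identifies these targets from $(r+1)s\log_2(2n)$ counterexamples, so that many revisions suffice.

### 4.3 Restricting the Components

The remaining option is to give up expressiveness. For a finite set $\mathscr C$ of Boolean operators and constants, let $\mathcal E_N$ be the grammar of all expressions built from $\mathscr C$ and $N$ Boolean variables. Call $\mathscr C$ *simple* if one of the following holds:

- every component is a constant or a conjunction of some of its arguments;
- every component is a constant or a disjunction of some of its arguments;
- every component is affine over $\mathbb F_2$.

**Theorem 6 (Dichotomy for Boolean Components).** *If $\mathscr C$ is simple, then some enumeration of $\mathcal E_N$ finds every target in $\mathcal E_N$ from at most $N+1$ counterexamples, under every oracle. Otherwise there is $c>0$ such that, for all large $N$, every fixed-bias learner over any grammar has a $\lceil2^{N^c}\rceil$-hard target of size at most $N$ in $\mathcal E_N$.*

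## 5 Related Work

The question studied here comes from Padhi et al. [22]. Their no-free-lunch theorems cover all deterministic learners and the most helpful oracle. Ours covers fixed biases and an adversarial oracle, and gives a bound polynomial in the number of targets rather than logarithmic. Jha and Seshia [15] study how the kind of counterexample and the learner's memory affect what CEGIS can identify.

Enumerative learners implement Gold's identification by enumeration [13], and our oracles answer Angluin's equivalence queries [3]. It is classical that a *given* enumeration can be exponentially worse than voting [7, 17]. Poland and Hutter [24] show a related gap between minimum description length and Bayesian mixtures. To our knowledge, no lower bound exponential in a power of the input length was known for the *best* order or prior over arbitrary hypotheses, on a class that halving learns in polynomially many rounds.

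Approximate fingerprints [4] and consistency dimensions [5, 9] give lower bounds by restricting the hypotheses. They do not apply directly here, since our grammar may express every function. Lemma 1(a) below is nevertheless a weighted form of the consistency-dimension argument. Replacing a long word by a random subword is Maurey's sampling method [23]. The three simple cases of Theorem 6 also appear in Dalmau's classification of gate bases [10], where hardness is computational and conditional.

Fixed orders have been studied with helpful examples, in teaching [12, 20] and in order compression [11]. Braverman et al. [8] study equivalence queries with less adversarial counterexamples. Lu [19] represents every learner that makes finitely many mistakes by one linear order on finite sets of *examples*. Our result shows that an order on *hypotheses* cannot represent learners without an exponential loss in rounds.

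## 6 Conclusion

A good enumeration order can remove much overfitting, but against an adversarial verifier no fixed order or prior handles even one linear inequality efficiently. For majorities of $s\le n^{1/6}$ literals, the best fixed bias needs $n^{\Theta(s)}$ rounds. A polynomial guarantee requires something more, such as candidates constructed from the examples, direct use of the specification, or control over the counterexamples. We do not know whether some majority targets force $2^{\Omega(n)}$ rounds.

## A Proofs of Theorems

### A.1 No-Free-Lunch Theorems (§3.2)

We derive Theorem 1 from Theorem 3, which is proved independently in §A.2.

**Proof of Theorem 1.** Put $k=7sD$, $K=280kD$, $m=2^k$ and $C=24\cdot280^6\cdot7^5$. Since $k\ge14$, we have $140k\le K\le40k^2\le2^k$. The assumption on $n$ is exactly $kn\ge24K^6\ln(2n)$. Also $m\ge4q$.

*Priors with full support.* First let the learner sample from a prior that is positive on every function $Q\to\{0,1\}$. Take $t$ from Theorem 3, and put $p=70k/K=1/(4D)$. For each word $w$ of length $t$, fix a trap $S_1,\dots,S_m$ in $\mathrm{Ball}(w,pt)$ if there is one.

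Define a *responder* for $w$ as follows. Given a candidate $h$, it takes the least $j$ such that $h$ does not fit $S_j$. It returns the first example violated by $h$, in a fixed order, among $\langle x,1\rangle$ and $\langle-x,0\rangle$ with $x\in S_j$.

Choose $w$ uniformly, and run the learner against the responder for $q$ rounds. Say that the learner *escapes* in round $j$ if its candidate fits $S_j$, and stop the run in that case. If it has not escaped before round $j$, then its $i$th example came from a point $x_i\in S_i$ for each $i<j$. The functions consistent with these examples have mass at least $Z(\{x_1,\dots,x_{j-1}\})$. This is positive, because $\mathrm{Maj}_w$ fits the ball. By Definition 4, the probability of escaping in round $j$ is at most $m^{-3}$.

Independently of the run, choose $s$ distinct positions of $w$ uniformly, and let $v$ be the resulting subword. Then $v$ is a uniform word of length $s$. For a fixed $x\in\mathrm{Ball}(w,pt)$, a union bound over sets of $\lceil s/2\rceil$ violated positions gives
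$$\Pr[d(v,x)\ge s/2]\le2^sp^{s/2}=D^{-s/2}.$$
If $d(v,x)<s/2$, then $\langle x,1\rangle$ and $\langle-x,0\rangle$ are both true examples of $\mathrm{Maj}_v$. Hence, except with probability
$$e^{-2K}+qm^{-3}+qD^{-s/2}\le 2m^{-2}+\frac{q}{(2q)^3}\le\frac1{4q^2},$$
the trap exists, the learner does not escape, and all $q$ answers are true counterexamples for $\mathrm{Maj}_v$.

Let $\mathcal O_{w,v}$ copy the responder whenever its answer exists and is true of $\mathrm{Maj}_v$, and otherwise return the lexicographically first counterexample. This is an oracle for $\mathrm{Maj}_v$. Outside the exceptional event it produces the same run, in which all $q$ candidates are wrong. For each $v$, let $\mathcal O_v$ be an oracle $\mathcal O_{w,v}$ that minimizes the learner's success probability. The average success probability is at most $1/(4q^2)$.

*Arbitrary priors.* These oracles depend only on the function a candidate computes, so we may regard any prior $\pi$ as a prior on functions. Apply the first case to $\pi'=(1-\gamma)\pi+\gamma\cdot\mathrm{uniform}$, for small $\gamma>0$.

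The $\pi$-learner never finds a target of mass zero. For any other target, the consistent functions always have $\pi$-mass at least the smallest positive value of $\pi$. The two posteriors are then uniformly close as $\gamma\to0$. For small $\gamma$, the $\pi$-learner therefore succeeds under the same oracles with probability at most $1/(2q^2)$.

*Lists.* Given a list $e_1,e_2,\dots$, give $e_i$ mass proportional to $\gamma^i$. In each round the resulting sampler proposes the first consistent expression with probability at least $1-\gamma$. Take $\gamma=1/(2q^3)$ and use the oracles for this sampler. The enumerator then succeeds with probability at most $1/(2q^2)+q\gamma=q^{-2}$.

The last assertion of the theorem follows from Markov's inequality. ∎

**Proof of Theorem 2.** For part 1, take $D=\lfloor n^{1/67}\rfloor$. Since $5/6+11/67<1$, the condition on $n$ holds for large $n$. For large $n$ we also have $D^{1/6}\ge4n^{1/500}$, and so $\lceil n^{s/500}\rceil\le D^{s/6}/2$.

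For part 2, take $D=2$, the largest $s$ allowed by Theorem 1, and $q=\lfloor2^{s/6-1}\rfloor$. ∎

### A.2 The Overfitting Theorem (§3.3)

Fix $k,K,n,\pi$ as in Theorem 3, and set
$$m=2^k,\qquad M=m^3,\qquad\lambda=4M^3,\qquad\Gamma=\lambda^K,\qquad\theta=1/K,\qquad\varepsilon=e^{-2K},$$
$$T=K^3,\qquad L=2K^4,\qquad t_i=K^4+iT\quad(0\le i\le K),\qquad W=(2n)^{2L}.$$
Thus $t_0=L/2$ and $t_K=L$. We have $\varepsilon\le1/(16m)$ and $2\varepsilon\le\theta$. Since $k\ge7$,
$$16M\Gamma\le 2^{(12k+6)K}\le e^{13kK}<e^{2k^2K}.\tag{1}$$
Let $\mu$ be the uniform measure on $Q$. Random words are uniform, and $\mathsf P$ denotes their distribution.

We use three standard inequalities.

- **McDiarmid [21].** Suppose a function of $t$ independent variables changes by at most 1 when one variable changes. Then it exceeds its mean by at least $\delta t$ with probability at most $e^{-2\delta^2t}$, and likewise for the lower tail. For $\delta=\theta$ and $t\ge T$, this bound is at most $\varepsilon$.
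- **Hoeffding [14].** The same tail bounds hold for the number of marked items in a uniform $t$-element subset of a finite population.
- **Loomis–Whitney [18].** Let $F$ be a subset of a product of $K$ finite sets, and let $F^{(i)}$ consist of the points that agree with some member of $F$ outside factor $i$. Under the uniform measure, $\mathsf P(F)^{K-1}\le\prod_i\mathsf P(F^{(i)})$. Hence $\mathsf P(F^{(i)})\ge\mathsf P(F)^{1-1/K}$ for some $i$.

Call a set *safe* if it contains no trap of length $m$. The empty set is safe, and subsets of safe sets are safe. For $B\subseteq S$, let $H(B,S)$ be the greatest length $\ell$ of a chain
$$B\subseteq S_0\subseteq\dots\subseteq S_\ell\subseteq S\qquad\text{with}\qquad Z(S_j)\le Z(S_{j-1})/M\ \text{ for all }j\ge1 .$$
Since $Z$ is nonincreasing, two such chains can be concatenated, and their lengths added, whenever the first ends inside the initial set of the second.

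**Lemma 1.** *Let $S$ be safe. Then:*

*(a) some $S'\subseteq S$ with $|S'|<m$ satisfies $Z(S)>Z(S')/M$;*

*(b) $H(B,S)<m$ for every $B\subseteq S$.*

*Proof.* If (a) fails, the constant sequence $S,\dots,S$ is a trap. If $S_0,\dots,S_m$ is a chain as above, then $S_1,\dots,S_m$ is a trap, because $\{x_1,\dots,x_{j-1}\}\subseteq S_{j-1}$. ∎

**Lemma 2 (Large Sets Are Close to Most Words).** *If $F\subseteq Q$ has $\mu(F)\ge W^{-3k}$ and $w$ is a random word of length $t\le L$, then $\mathbb E\min_{x\in F}d(w,x)\le k\theta t$.*

*Proof.* Choose $y\in Q$ uniformly. Let $x$ be a nearest point of $F$, at Hamming distance $\Delta$ from $y$. McDiarmid's inequality gives $\mu(F)=\Pr[\Delta=0]\le e^{-2(\mathbb E\Delta)^2/n}$. Therefore
$$\frac{\mathbb E\Delta}{n}\le\sqrt{\frac{3k\ln W}{2n}}=\sqrt{\frac{6kK^4\ln(2n)}{n}}\le\frac{k\theta}2 .$$
Build $w$ from $t$ independent uniform variable indices. At the first occurrence of an index $i$, use the literal satisfied by $y_i$. At later occurrences, use an independent fair sign. Then $w$ is uniform. The expected number of later occurrences is at most $t^2/(2n)$, so
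$$\mathbb E\,d(w,x)\le t\left(\frac{\mathbb E\Delta}{n}+\frac{L}{2n}\right)\le k\theta t.\qquad∎$$

**Frames.** A *frame* is a pair $(B,Y)$ of subsets of $Q$. In a given frame, for real $r$ and $z>0$, define
$$S(w,r)=B\cup\bigl(Y\cap\mathrm{Ball}(w,r)\bigr),$$
$$\rho_z(w)=\max\{r\in\{0,\dots,|w|\}: r=0\text{ or }Z(S(w,r))\ge z\},\qquad a_z(t)=\frac1t\,\mathbb E_{|w|=t}\,\rho_z(w).$$
We use the following immediate properties.

- For real $r\in(0,|w|]$, we have $\rho_z(w)\ge r$ exactly when $Z(S(w,r))\ge z$.
- $\rho_z$ is nonincreasing in $z$ and vanishes for $z>1$. It does not decrease when $Y$ shrinks.
- If $w'$ differs from $w$ in at most $\ell$ positions, then $S(w',r-\ell)\subseteq S(w,r)$. Hence $|\rho_z(w)-\rho_z(w')|\le\ell$, and McDiarmid's inequality applies to $\rho_z$.

Let $A_h=\{x:h(x)=1,\ h(-x)=0\}$, so that $h$ fits $S$ exactly when $S\subseteq A_h$. Note that $\mu(A_h)\le1/2$. The mass that fits $B$ and nearly fits $Y$ is
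$$N_\eta(B,Y)=\pi\{h:B\subseteq A_h,\ \mu(Y\setminus A_h)<\eta\}.$$
For $\eta>0$, the frame is *$(z,\eta)$-demanding* if $N_\eta(B,Y)\le z/(2M)$. This implies $Z(B\cup Y)\le z/(2M)$, and it remains true if $z$ increases or $\eta$ decreases.

The next lemma passes to longer words and to a much higher mass threshold, at a small cost in relative radius.

**Lemma 3 (Transfer).** *Let the frame be $(z,W^{-3k})$-demanding. Let $t'\in\{t_0,\dots,t_K\}$, $T\le t\le t'$ and $3k\theta\le b\le a_z(t)$. If $S(u,bt')$ is safe for at least half of the words $u$ of length $t'$, then $a_{\Gamma z}(t')\ge b-5\theta$.*

*Proof.* Put $r=(b-2\theta)t'$.

*Step 1: longer words.* Call a word $w$ of length $t$ *good* if $\rho_z(w)\ge(b-\theta)t$. All but an $\varepsilon$ fraction of these words are good. A random length-$t$ subword of a random $u$ is uniform. So for all but a $2\varepsilon$ fraction of the words $u$, at least half of the subwords are good. Let $G$ be the set of those $u$ for which $S(u,bt')$ is also safe. Then $\mathsf P(G)\ge1/2-2\varepsilon$.

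Fix $u\in G$, and take $S'\subseteq S(u,r)$ from Lemma 1(a). For each $x\in S'\setminus B$, Hoeffding's inequality shows that a random subword $w$ satisfies $d(w,x)<(b-\theta)t$ except with probability $\varepsilon$. Since $m\varepsilon<1/2$, some good subword has $S'\subseteq S(w,(b-\theta)t)$. Thus $Z(S')\ge z$, and
$$Z(S(u,r))\ge z/M\qquad\text{for all }u\in G.\tag{2}$$

*Step 2: higher threshold.* Suppose that $a_{\Gamma z}(t')<b-5\theta$. Then
$$G'=\{u\in G:\rho_{\Gamma z}(u)<(b-4\theta)t'\}$$
has $\mathsf P(G')\ge1/2-3\varepsilon\ge1/8$. Call $h$ *far* if $\mu(Y\setminus A_h)\ge W^{-3k}$. For far $h$, let $F_h=\{u\in G':h\text{ fits }S(u,r)\}$. The functions that fit $B$ and are not far have mass at most $z/(2M)$. So (2) gives
$$\sum_{h\text{ far}}\pi(h)\,\mathsf P(F_h)\ge\frac z{16M}.\tag{3}$$

Every $u\in F_h$ has $\min_{x\in Y\setminus A_h}d(u,x)\ge r\ge2k\theta t'$. Lemma 2 and McDiarmid's inequality give $\mathsf P(F_h)\le e^{-2k^2\theta^2t'}$.

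Split the positions into $K$ blocks of $\theta t'$ positions each. Let $F_h^+$ consist of the words that differ from some member of $F_h$ only within one block. By Loomis–Whitney, and because $\theta^3t'\ge K$,
$$\mathsf P(F_h^+)\ge\mathsf P(F_h)^{1-\theta}\ge e^{2k^2K}\,\mathsf P(F_h).\tag{4}$$

If $u'\in F_h^+$, then $h$ fits $S(u',r-\theta t')$. Moreover $\rho_{\Gamma z}(u')<(b-3\theta)t'=r-\theta t'$, so $Z(S(u',r-\theta t'))<\Gamma z$. Hence, for every word $u'$, the far functions $h$ with $u'\in F_h^+$ have mass at most $\Gamma z$. Averaging over $u'$ and using (3) and (4) gives
$$\Gamma z\ge\sum_{h\text{ far}}\pi(h)\,\mathsf P(F_h^+)\ge \frac{e^{2k^2K}z}{16M}.$$
This contradicts (1). ∎

Define the *slope* of a threshold $y$ by
$$\sigma(y)=2a_{\Gamma y}(L)-a_y(L/2).$$
It is the expected growth of the radius per literal, as the word grows from length $L/2$ to $L$ and the threshold rises from $y$ to $\Gamma y$.

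**Lemma 4 (Placing a Boundary).** *Let the frame be $(z,W^{-3k})$-demanding, and let $(3k+10)\theta\le b\le a_z(L)$. Suppose $S(u,bL)$ is safe for at least half of the words $u$ of length $L$. Then some $y\ge z$ satisfies $\sigma(y)\ge b-30\theta$ and $a_y(t_i)<b$ for all $i$.*

*Proof.* Let $y$ be the first of $z,\Gamma z,\Gamma^2z,\dots$ with $a_y(L)<b-5\theta$. It exists, and it is not $z$.

If $a_y(t_i)\ge b$ for some $i$, then Lemma 3 gives $a_y(L)\ge a_{\Gamma y}(L)\ge b-5\theta$, a contradiction. So $a_y(t_i)<b$ for all $i$.

By the choice of $y$, we have $a_{y/\Gamma}(L)\ge b-5\theta$. Two applications of Lemma 3 with $t=t'=L$ give $a_{\Gamma y}(L)\ge b-15\theta$. Therefore $\sigma(y)\ge2(b-15\theta)-b=b-30\theta$. ∎

A boundary might be caused by a few exceptional points, which would leave no room for a recursion. We delete such points. Call a frame *$\eta$-clean* if
$$N_\eta\bigl(B,\,Y\cap\mathrm{Ball}(w,r)\bigr)\le2M^2\,Z(S(w,r))\tag{5}$$
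whenever $|w|\le L$, $r\in\{1,\dots,L+1\}$ and $S(w,r)$ is safe.

**Lemma 5 (Cleaning).** *If $(B,Y)$ is $(z,\eta)$-demanding, then for some $Y^*\subseteq Y$ the frame $(B,Y^*)$ is $(z,\eta/2)$-demanding and $(\eta/W)$-clean.*

*Proof.* Put $\eta'=\eta/W$. Suppose the current frame violates $\eta'$-cleanness at a pair $(w,r)$, and let $N$ be the left side of (5). Let $\nu$ be $\pi$ conditioned on the functions counted by $N$. Delete from $Y$ all points $x\in Y\cap\mathrm{Ball}(w,r)$ with
$$\nu\{h:x\notin A_h\}\ge\frac1{2m}.$$
By Markov's inequality, the deleted points have measure at most $2m\eta'$.

The new set $S(w,r)$ is still safe. By a union bound, each of its subsets $S'$ with fewer than $m$ points has $Z(S')\ge N/2$. By Lemma 1(a), the new value of $Z(S(w,r))$ exceeds $N/(2M)$, which exceeds $M$ times the old value.

Repeat this step while a violation remains. For a fixed pair $(w,r)$, the sets $S(w,r)$ only shrink. So $m$ steps at that pair would give a chain of length $m$ inside a safe set, contrary to Lemma 1(b). The number of pairs is at most $2(2n)^L(L+1)\le W/(4m^2)$. The process therefore ends in an $\eta'$-clean frame $(B,Y^*)$, after deleting measure at most
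$$\frac{W}{4m^2}\cdot m\cdot2m\eta'=\frac\eta2 .$$
Consequently $N_{\eta/2}(B,Y^*)\le N_\eta(B,Y)\le z/(2M)$. ∎

**Lemma 6 (Subframes).** *Let the frame be $\eta$-clean and $(y,\eta')$-demanding, for some $\eta'>0$. Choose $i$ uniformly from $\{0,\dots,K-1\}$, and then a random word $w$ of length $t_i$. Put*
$$y_i=\lambda^iy,\qquad R=\rho_{y_i}(w),\qquad B'=S(w,R-T),\qquad Y'=Y\cap\mathrm{Ball}(w,R+1).$$
*Let $a'$ be the value of $a_{y_{i+1}}(T)$ in the frame $(B',Y')$. Then:*

*(a) $\mathbb E\,a'\ge\sigma(y)$;*

*(b) if $B'\cup Y'=S(w,R+1)$ is safe, then $(B',Y')$ is $(y_{i+1},\eta)$-demanding.*

*Proof.* (a) For a word $u$ of length $T$, let $wu$ be the concatenation and put $\Delta=\rho_{y_{i+1}}(wu)-R$. Since $S(w,r-T)\subseteq S(wu,r)$ for all $r$, and $y_{i+1}\ge y_i$, we have $\Delta\le T$.

Suppose $\Delta>0$. A point of $B'\setminus B$ has $d(wu,x)<R$, and a point of $Y'\cap\mathrm{Ball}(u,\Delta)$ has $d(wu,x)<R+\Delta$. So
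$$B'\cup\bigl(Y'\cap\mathrm{Ball}(u,\Delta)\bigr)\subseteq S(wu,R+\Delta).$$
Hence the value of $\rho_{y_{i+1}}(u)$ in the subframe is at least $\Delta$. This also holds trivially when $\Delta\le0$. Averaging over $u$, $w$ and $i$ gives a telescoping sum:
$$\mathbb E\,a'\ge\frac1{KT}\sum_{i=0}^{K-1}\bigl(t_{i+1}\,a_{y_{i+1}}(t_{i+1})-t_i\,a_{y_i}(t_i)\bigr)=\sigma(y).$$

(b) We have $Z(S(w,R+1))<y_i$. For $R<|w|$, this is the maximality of $R$. For $R=|w|$, the set is $B\cup Y$ and the frame is demanding. Since $B\subseteq B'$, cleanness gives
$$N_\eta(B',Y')\le N_\eta(B,Y')\le2M^2y_i=\frac{y_{i+1}}{2M}.\qquad∎$$

**Lemma 7 (Doubling).** *Let $0\le j\le2k$ and $\eta_j=\frac12W^{j-2k-1}$. If $(B,Y)$ is $(z,\eta_j)$-demanding and $B\cup Y$ is safe, then*
$$H(B,B\cup Y)\ge2^j\bigl(a_z(T)-(3k+30j)\theta\bigr).$$

*Proof.* Put $\alpha=a_z(T)$. We may assume $\alpha>(3k+30j)\theta$, and we use induction on $j$.

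For $j=0$, positivity of $\alpha$ gives $Z(B)\ge z$, while $Z(B\cup Y)\le z/(2M)$. So $H(B,B\cup Y)\ge1\ge\alpha$.

For $j\ge1$, pass to the frame given by Lemma 5. It is $\eta_{j-1}$-clean. It is also $(z,W^{-3k})$-demanding, since $\eta_j/2\ge W^{-2k}/4\ge W^{-3k}$. It still has $a_z(T)\ge\alpha$, all its sets $S(w,r)$ are safe, and its chains are chains of the original frame.

*The outer boundary.* Lemma 3 gives
$$a_{\Gamma z}(t_i)\ge\alpha-5\theta\qquad\text{for all }i.\tag{6}$$
In particular, $\beta=a_z(L/2)\ge\alpha-5\theta$. Lemma 3 also gives $a_{\Gamma z}(L)\ge\beta-5\theta$. Hence $\sigma(z)\ge\beta-10\theta\ge\alpha-15\theta$.

*The inner boundary.* By (6), Lemma 4 applies with $b=\alpha-9\theta$. It gives $y\ge z$ with
$$\sigma(y)\ge\alpha-39\theta\qquad\text{and}\qquad a_y(t_i)<\alpha-9\theta\quad\text{for all }i.\tag{7}$$

*Two subframes.* Apply Lemma 6 to $y$ and to $z$, using the same random pair $(i,w)$. Mark the resulting objects by the subscripts $\mathrm{in}$ and $\mathrm{out}$, respectively. By (6), (7) and McDiarmid's inequality, except with probability $2\varepsilon\le\theta$,
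$$R_{\rm in}\le(\alpha-8\theta)t_i\qquad\text{and}\qquad R_{\rm out}\ge(\alpha-6\theta)t_i .$$
Since $2\theta t_i\ge2T$, these inequalities imply $R_{\rm in}+1\le R_{\rm out}-T$. Then
$$B\subseteq B'_{\rm in}\subseteq B'_{\rm in}\cup Y'_{\rm in}\subseteq B'_{\rm out}\subseteq B'_{\rm out}\cup Y'_{\rm out}\subseteq B\cup Y.\tag{8}$$

The sum $a'_{\rm in}+a'_{\rm out}$ is at most 2 and has mean at least $2\alpha-54\theta$. So some outcome satisfies both (8) and $a'_{\rm in}+a'_{\rm out}\ge2\alpha-56\theta$. By Lemma 6(b), the induction hypothesis applies to both subframes. By (8), their chains can be concatenated. Therefore
$$H(B,B\cup Y)\ge2^{j-1}\bigl(2\alpha-56\theta-2(3k+30j-30)\theta\bigr)\ge2^j\bigl(\alpha-(3k+30j)\theta\bigr).\qquad∎$$

**Proof of Theorem 3.** Put $b=68k\theta$, so that $b+4\theta\le70k\theta\le1/2$. Let $\tau(w)$ be the largest $r\in\{0,\dots,|w|\}$ for which $\mathrm{Ball}(w,r)$ is safe. Changing one literal changes $\tau$ by at most 1.

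Suppose $\mathbb E_{|w|=t_i}\tau(w)<(b+3\theta)t_i$ for some $i$. Then $\tau(w)<70k\theta t_i$ except with probability $\varepsilon$, and the theorem holds with $t=t_i$.

Otherwise, for every $i$, the set $\mathrm{Ball}(w,(b+2\theta)t_i)$ is safe for all but an $\varepsilon$ fraction of the words of length $t_i$. We derive a contradiction.

Let $z=\min_h\pi(h)>0$. The frame $(\emptyset,Q)$ is $(z,1/2)$-demanding, because $\mu(A_h)\le1/2$ for every $h$. Lemma 5 gives a frame $(\emptyset,Y)$ that is $(z,1/4)$-demanding and $\eta_{2k}$-clean. For $|w|=L$, the function $\mathrm{Maj}_w$ fits $\mathrm{Ball}(w,L/2)$. Hence $a_z(L)\ge1/2\ge b$. Lemma 4 gives $y\ge z$ with $\sigma(y)\ge b-30\theta$ and $a_y(t_i)<b$ for all $i$.

Apply Lemma 6 to $y$. Except with probability $\varepsilon$, we have $R\le(b+\theta)t_i$, and so $R+1\le(b+2\theta)t_i$. Thus $S(w,R+1)$ is safe except with probability $2\varepsilon\le\theta$. Since $a'\le1$, some outcome has both $B'\cup Y'$ safe and $a'\ge b-31\theta$. That subframe is $(y_{i+1},\eta_{2k})$-demanding. Lemma 7 with $j=2k$ gives
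$$H(B',B'\cup Y')\ge2^{2k}(68k-31-63k)\,\theta\ge\frac{2^{2k}}K\ge m .$$
This contradicts Lemma 1(b). ∎

### A.3 Limits of Mitigation (§4)

**Proof of Theorem 4.** By Theorem 1 and a union bound, $\mathrm{Maj}_v$ is $q$-hard for all $P$ learners, for all but a $P/q$ fraction of the words $v$. For such a word, give each learner the oracle from Definition 3, and take a second union bound. ∎

**Proof of Theorem 5.** Choose $v_0,\dots,v_r$ independently and uniformly, and number the phases from 0. At the start of phase $c$, filter the list, or condition the prior, on the earlier examples. Restricting the expressions to $\{c\}\times Q$ then gives a fixed-bias learner on $Q$. During the phase, answer inside $\{c\}\times Q$ with the oracle $\mathcal O_{v_c}$ that Theorem 1 supplies for this learner.

Call a round *lucky* if its candidate is correct on the current set $\{c\}\times Q$. From the first lucky round on, answer with arbitrary counterexamples. Conditional on any history that reaches phase $c$ without a lucky round, $v_c$ is still uniform. So the probability that the first lucky round lies in phase $c$ and among the first $q$ rounds is at most $q^{-2}$.

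Success requires a lucky round. Summing over $c$ bounds the average success probability by $(r+1)/q^2$, and some choice of $v_0,\dots,v_r$ meets this bound. ∎

**Proof of Theorem 6.** *Simple components.* Suppose the components are conjunctions or constants. If none depends on two arguments, the grammar expresses at most $N+2$ functions, and any order works.

Otherwise the expressible functions are closed under conjunction. List one expression for each, by increasing number of satisfying inputs. If $e$ and $e'$ are successive candidates, then $e\wedge e'$ is consistent with the examples that produced $e$. By minimality, $e$ implies $e'$. A strictly increasing chain of conjunctions and constants has at most $N+2$ members, so there are at most $N+1$ counterexamples. Disjunctions are dual.

For affine components, use any order. The sum of a candidate and the target is an affine function that vanishes on the earlier examples and not on the new one. So the vectors $(1,x)\in\mathbb F_2^{N+1}$ of the counterexamples are linearly independent, and there are at most $N+1$ of them.

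*Other components.* By Post's classification [25], the clones of Boolean functions that contain both constants are generated by the constants together with one of
$$\emptyset,\quad\{\neg\},\quad\{\wedge\},\quad\{\vee\},\quad\{\oplus\},\quad\{\wedge,\vee\},\quad\{\wedge,\neg\}.$$
Every subset of one of the first five clones is simple. So if $\mathscr C$ is not simple, it expresses $\wedge$ and $\vee$ with the help of constants. For odd $s$, majority has a formula of depth $O(\log s)$ over binary $\wedge$ and $\vee$ [27]. Hence, for large odd $s$, it has an expression of size at most $s^a$ over $\mathscr C$ and the constants, where $a\ge6$ depends only on $\mathscr C$.

Put $n=\lfloor(N-2)/2\rfloor$. Embed $Q$ in $\{0,1\}^N$ by letting $2n$ variables hold the truth values of the literals. Fix two further variables to 0 and 1, and fix any remaining variable to 0. Let $s$ be the largest odd integer not exceeding $N^{1/a}$. On this copy of $Q$, every $\mathrm{Maj}_v$ with $|v|=s$ is computed by an expression of size at most $N$ in $\mathcal E_N$.

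For large $N$, Theorem 1 applies with $D=2$ to the learner restricted to this copy. It gives a $\lfloor2^{s/6-1}\rfloor$-hard target, so any $c<1/a$ works. ∎
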